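# Realizing Planar Graphs by Minimum-Weight Geometric Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ties in the Euclidean minimum-weight perfect matching problem in the plane. Bhore, Equbal and Gurjar (2024) showed that, for two point sets with no three points collinear, the union of the minimum-weight bipartite matchings is a planar graph. We ask for the converse: which ties actually occur?

First, we answer this for real coordinates in the non-bipartite problem. With no three points collinear, the possible families of optimal matchings are exactly those of weighted planar graphs on the same vertices. Next, we show that this fails for integer coordinates, already on 16 points. Our main result is that it does not fail in the bipartite problem. For every planar bipartite graph on $n+n$ vertices that has a perfect matching, we compute in polynomial time $n+n$ points with $O(n)$-bit integer coordinates whose minimum-weight bipartite matchings are exactly the perfect matchings of the graph. With $O(n\log n)$ bits, we can also ensure that no three points are collinear.

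## 1 Introduction

A central difficulty in parallel algorithms for matching is the handling of ties. The algorithm of Mulmuley, Vazirani and Vazirani [MVV87] needs small edge weights under which only one perfect matching is optimal. Tewari and Vinodchandran [TV12] gave such weights for planar bipartite graphs. Bhore, Equbal and Gurjar [BEG24] carried them over to the complete bipartite graph on two point sets in the plane. Their key lemma is that, when no three points are collinear, the edges of all optimal matchings together form a planar graph.

This lemma bounds how complicated a geometric tie can be, and one may suspect that the bound is generous. A tie is an exact identity between sums of square roots. In a dense planar bipartite graph there are about as many such identities as points, and every non-edge adds an inequality.

**Ties in geometric matching.** Consider $2n$ points in $\mathbb R^2$, and give the pair $uv$ its Euclidean length $|uv|$ as weight. In the *non-bipartite* problem, any two points may be matched. In the *bipartite* problem, the points are split into sets $A$ and $B$ of size $n$, and only pairs in $A\times B$ are allowed. A perfect matching of minimum weight is called *optimal*.

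The points are in *general position* if they are distinct and no three are collinear. Some such assumption is needed for planarity: if all points lie on a line with $A$ to the left of $B$, then all $n!$ bipartite matchings are optimal.

**Question 1.** *Which families of perfect matchings are the optimal matchings of a point set in general position? Which of them occur on an integer grid?*

We allow no auxiliary points, so edges cannot be replaced by paths of unit segments. Also, rounding does not reduce the second part of the question to the first, because it destroys ties.

### 1.1 Our Contribution

Our first result is that planarity is the only restriction when the coordinates are real.

**Theorem 1.** *Let $\mathcal F$ be a nonempty family of perfect matchings on a vertex set $V$. The following are equivalent.*

1. *$V$ can be placed in $\mathbb R^2$ in general position so that the optimal matchings of the non-bipartite problem are exactly those in $\mathcal F$.*
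2. *$\mathcal F$ is the set of minimum-weight perfect matchings of a planar graph on $V$ with real edge weights.*

Thus these families are the faces of the perfect matching polytopes of planar graphs. The proof is in Section 2.

On the integer grid there are further restrictions. Let $W$ be the planar graph formed by a cycle of length 14 and two more vertices, each joined to the whole cycle.

**Theorem 2.** *There is no placement of the 16 vertices of $W$ at rational points in general position under which all perfect matchings of $W$ have the same weight.*

So the perfect matchings of $W$ are the optimal matchings of a real point set in general position, but of no such integer point set. The proof is in Section 3.

Our main result is that the bipartite problem has no arithmetic obstruction, and that short coordinates suffice.

**Theorem 3.** *Let $H$ be a planar bipartite graph with sides $A,B$ of size $n$ that has a perfect matching. In deterministic polynomial time, one can place its vertices at distinct points of an $N\times N$ integer grid, with $N=2^{O(n)}$, so that:*

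1. *the edges of $H$ form a plane straight-line drawing and have integer lengths;*
2. *the optimal matchings of the bipartite problem are exactly the perfect matchings of $H$;*
3. *every other bipartite perfect matching is heavier by at least $1/(3N)$.*

*With $N=2^{O(n\log n)}$, there is such a placement in general position, and it can be found in expected polynomial time.*

The proof is in Section 4. By item 3, the perfect matchings of $H$ are also exactly the *near-minimum* matchings of [BEG24], that is, those within $1/(8N^4)$ of the optimum. Hence the planarity lemma of [BEG24] has an exact converse on its own terms, provided the grid may be exponentially large.

**Corollary 4.** *For a bipartite graph $H$ on $n+n$ vertices, the following are equivalent.*

1. *$H$ is the union of the optimal bipartite matchings of a point set in general position.*
2. *The same holds for a point set in general position in an integer grid of side $2^{O(n\log n)}$.*
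3. *$H$ is planar, has a perfect matching, and has each of its edges in some perfect matching.*

*Moreover, the largest number of optimal bipartite matchings of $n+n$ points in general position equals the largest number of perfect matchings of a planar bipartite graph on $n+n$ vertices. For large $n$, it lies between $1.79^n$ and $2^n$.*

### 1.2 Related Work

Before [BEG24], Sharathkumar [Sha13] used a planar structure among nearly tight edges to obtain a subquadratic exact algorithm on integer points. Park and Oh [PO26] extended this to many-to-many matching. Chacón-Rivera [Cha26] studies the extreme case in which all red-blue matchings have the same weight. We know of no earlier converse to the planarity lemma. The analogous realization question has been studied for minimum spanning trees [MS92, EW96] and for minimum-weight triangulations [LL02].

Reading the dual variables of a matching as radii of disks is classical; see Jünger and Pulleyblank [JP95]. Theorem 1 combines this view with the circle packing theorem [Koe36]. It also uses the independence of the tangency constraints of a packing, which we take from Connelly, Gortler and Theran [CGT19]. Bannister, Devanny, Eppstein and Goodrich [BDEG15] used graphs like $W$ to show that circle packings can have high algebraic degree. Theorem 2 transfers that idea to matchings.

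The linear system behind Theorem 3, and the idea of squaring its solution to get a tiling by tangential quadrilaterals, come from Chelkak's *s-embeddings* for the Ising model [Che20]. Kenyon, Lam, Ramassamy and Russkikh [KLRR22] prove a closely related embedding theorem for dimer models with an outer face of degree four. What we add is the link to optimal matchings, the strict inequalities on all non-edges, and the integer coordinates. Our proof does not rely on these two papers. Its counting of sign changes is in the spirit of the proof of Tutte's embedding theorem in [GGT06].

Finally, Biedl [Bie11] showed that planar bipartite graphs have plane drawings with integer edge lengths. Our construction gives such drawings on a grid of side $2^{O(n)}$.

## 2 Real Coordinates

We start with the necessity of planarity. The bipartite case is from [BEG24], and the same uncrossing idea covers the non-bipartite case.

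**Lemma 1.** *For points in general position, in either problem, the union of the optimal matchings is a plane straight-line graph.*

*Proof.* Suppose that edges $e_1\in M_1$ and $e_2\in M_2$ cross, where $M_1,M_2$ are optimal and possibly equal. They are the diagonals of a strictly convex quadrilateral. Replacing them by either pair of opposite sides strictly decreases the total length.

The multigraph $M_1+M_2$ is a disjoint union of even cycles, where a doubled edge counts as a cycle. We choose the replacement that preserves this property.

- In the bipartite problem, use the two sides that join $A$ to $B$.
- In the non-bipartite problem, if $e_1,e_2$ lie on different cycles, either replacement merges them into one even cycle. If they lie on the same cycle, one of the two replacements keeps it a single cycle.

The new multigraph splits into two perfect matchings of total weight less than twice the optimum, a contradiction. ∎

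For the converse we use the circle packing theorem [Koe36]: every planar graph has a *packing*, that is, closed disks with disjoint interiors, one per vertex, which touch exactly when the vertices are adjacent. The segments between the centers of touching disks form a plane drawing. A *quadrangulation* is a simple connected plane graph in which every face, including the outer one, is bounded by a 4-cycle.

**Lemma 2.** *Every planar graph has a packing whose centers are in general position. For a quadrangulation, the resulting drawing can be required to have the given embedding and outer face.*

*Proof.* Take any packing. For a quadrangulation, first add a vertex in each face, joined to its four vertices. This gives a triangulation, whose embedding on the sphere is unique up to reflection. Pack it and delete the added disks.

Now invert about a point $o$ outside all the disks. For a quadrangulation, take $o$ inside the deleted disk of the outer face, and reflect afterwards if necessary. This gives the required embedding. In both cases, $o$ ranges over a nonempty open set.

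Under $x\mapsto (x-o)/|x-o|^2$, the disk with center $x_i$ and radius $r_i$ goes to a disk with center $(x_i-o)/(|x_i-o|^2-r_i^2)$. So three new centers are collinear exactly when
$$\det\big(x_i-o,\ \ |x_i-o|^2-r_i^2\big)_{i=1,2,3}=0 .$$
It suffices to show that this polynomial in $o$ is not identically zero.

If the $x_i$ are not collinear, its quadratic part is a nonzero multiple of $|o|^2$. Otherwise, choose coordinates with $x_i=(t_i,0)$ and $t_1<t_2=0<t_3$. At $o=(0,1)$, the determinant vanishes only if the points $(t_i,\,t_i^2-r_i^2)$ are collinear. They are not, because the middle one has a negative second coordinate and the other two have positive ones. ∎

For arbitrary centers and radii, define $\operatorname{gap}(uv)=|uv|-r_u-r_v$. The next lemma says that the gaps on the edges of a packing can be varied independently. We include the short proof, following [CGT19].

**Lemma 3.** *At a packing of a graph $H$, the gradients of the functions $\operatorname{gap}(e)$, $e\in E(H)$, with respect to the centers and radii are linearly independent.*

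*Proof.* Let $(\lambda_e)$ be a nontrivial dependence, and let $d_{vu}$ be the unit vector from $v$ towards $u$. Differentiating in the radius and the center of $v$ gives $\sum_u\lambda_{vu}=0$ and $\sum_u\lambda_{vu}d_{vu}=0$. Hence $\sum_u\lambda_{vu}L(d_{vu})=0$ for every affine function $L$.

Consider the plane graph formed by the edges with $\lambda_e\ne0$. Cauchy's lemma [AZ18] says that, for any signing of the edges of a simple plane graph without isolated vertices, some vertex $v$ has at most two sign changes in the cyclic order of its edges. At such a vertex, the positive and the negative directions $d_{vu}$ lie in disjoint arcs of the unit circle, one of which may be empty. So some affine $L$ has the sign of $\lambda_{vu}$ at each of them. Then $\sum_u\lambda_{vu}L(d_{vu})>0$, a contradiction. ∎

**Proof of Theorem 1.** If (1) holds, take the union of the optimal matchings, with Euclidean weights. It is planar by Lemma 1, so (2) holds.

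Conversely, let $H$ be a planar graph on $2n$ vertices with weights $w$, and take a packing from Lemma 2. Fix $\gamma>0$ such that all non-edges have gap greater than $\gamma$. By Lemma 3 and the implicit function theorem, for all small $\varepsilon>0$ there are nearby centers and radii with
$$\operatorname{gap}(e)=\varepsilon\, w(e)\qquad\text{for all } e\in E(H).$$
For small $\varepsilon$, the centers remain in general position, the non-edges still have gap greater than $\gamma$, and $2n\varepsilon\max_e|w(e)|<\gamma$.

A perfect matching $M$ has Euclidean weight $\sum_v r_v+\sum_{e\in M}\operatorname{gap}(e)$. So every matching that uses a non-edge is heavier than every perfect matching of $H$, and the perfect matchings of $H$ are ordered by $w$. ∎

## 3 An Obstruction on the Integer Grid

In this section we prove Theorem 2. Let $v_0,\dots,v_{13}$ be the cycle of $W$, with indices modulo 14, and let $p,q$ be the other two vertices. Suppose that they are placed at rational points in general position, and that all perfect matchings of $W$ have the same weight.

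Let $\mathbb K$ be the field generated over $\mathbb Q$ by the pairwise distances. These are square roots of rationals, so every element of $\mathbb K$ has degree a power of two. We first show that the ties force a system of tangent disks.

**Claim 1.** *There are positive numbers $r_v\in\mathbb K$ with $|uv|=r_u+r_v$ for every edge $uv$ of $W$.*

*Proof.* Deleting $p,v_i,v_{i+1},v_{i+2}$ from $W$ leaves a graph with a perfect matching. Comparing its two extensions along this 4-cycle gives
$$|pv_i|+|v_{i+1}v_{i+2}|=|pv_{i+2}|+|v_iv_{i+1}| .$$
Hence $r_p=\tfrac12(|pv_i|+|pv_{i+1}|-|v_iv_{i+1}|)$ does not depend on $i$. Put $r_i=|pv_i|-r_p$. Then $r_i+r_{i+1}=|v_iv_{i+1}|$, and $r_p$ and all $r_i$ are positive by the strict triangle inequality.

Define $r_q$ and $r_i'$ in the same way from $q$. Since $r_i+r_{i+1}=r_i'+r_{i+1}'$, the difference $r_i-r_i'$ is negated when $i$ increases by one.

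Deleting $p,v_i,q,v_{i+1}$ also leaves a graph with a perfect matching, so $|pv_i|+|qv_{i+1}|=|pv_{i+1}|+|qv_i|$. This says that $r_i-r_i'$ is constant. Therefore it is zero. ∎

Let $D_p,D_q,D_0,\dots,D_{13}$ be the disks with these centers and radii. They are distinct, and adjacent vertices have externally tangent disks.

**Claim 2.** *Some Möbius transformation maps the $D_i$ to congruent disks in an annulus, so that a rotation by an angle $\psi$ of order exactly 14 carries each image to the next.*

*Proof.* Neither of $D_p,D_q$ contains the other. Otherwise $D_0$ would touch both at the same point, and $v_0,p,q$ would be collinear.

So $D_p$ and $D_q$ are disjoint, are externally tangent, or have crossing boundaries. Accordingly, a Möbius transformation maps the complement of their union on the sphere to a concentric annulus, a strip, or a wedge of angle less than $\pi$. The $D_i$ become disks in this region that touch both of its sides.

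In a strip or a wedge, such disks are linearly ordered along the axis. Each is externally tangent to exactly one earlier and one later such disk. The last of the $D_i$ in this order would then have $D_{i-1}=D_{i+1}$, which is false.

So the region is an annulus, and consecutive disks differ by a rotation through $\pm\psi$ for a fixed $\psi$. The sign does not change, since $D_{i-1}\neq D_{i+1}$. The 14 disks are distinct and the chain closes, so the rotation has order exactly 14. ∎

**Proof of Theorem 2.** The *inversive distance* of two disks with radii $r,r'$ and centers at distance $d$ is $(d^2-r^2-r'^2)/(2rr')$. It is preserved by Möbius transformations that keep both disks bounded. By Claim 1, the inversive distance of $D_0$ and $D_2$ lies in $\mathbb K$.

In the annulus, let the disks have radius $\rho$. Consecutive centers are at distance $2\rho$, so the centers of the images of $D_0$ and $D_2$ are at distance $4\rho|\cos(\psi/2)|$. Their inversive distance is
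$$8\cos^2(\psi/2)-1=3+4\cos\psi .$$
Thus $\cos\psi\in\mathbb K$. But the cosine of an angle of order 14 has degree 3 over $\mathbb Q$, a contradiction. ∎

## 4 Bipartite Matching on the Integer Grid

In this section we prove Theorem 3. We identify the plane with $\mathbb C$ and write $x\times y=\operatorname{Im}(\bar xy)$.

Let us first give an overview. We look for positions $P$ and a potential $h$ such that, for all $a\in A$ and $b\in B$,
$$h(b)-h(a)\le|P(b)-P(a)|,\quad\text{with equality exactly when $ab$ is an edge.}\tag{1}$$
By summing (1), one sees that the optimal matchings are then the perfect matchings of the graph. A packing satisfies (1), with $h(a)=-r_a$ and $h(b)=r_b$, but its coordinates may be irrational.

We therefore write each edge vector as a square $z_e^2$. In the unknowns $z_e$, the equalities in (1) become linear, with one free rotation for each face. We show that *every* choice of acute rotation angles yields (1). It then remains to choose rational rotations, such as the one from the 3-4-5 triangle.

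We begin by reducing to quadrangulations.

**Construction 1.** Assume $n\ge2$, as the case $n=1$ is trivial. Extend $H$ to a plane triangulation on the same vertices. Subdivide each added edge once if its ends are on the same side of the bipartition, and twice otherwise. Every face is now bounded by an even cycle. In each face, add a vertex joined to every second vertex of that cycle.

The result is a quadrangulation $Q$ with $m=O(n)$ vertices that contains $H$ as an induced subgraph. We write $A,B$ for its sides, which extend those of $H$. It has $2m-4$ edges and $m-3$ inner faces. Every vertex has degree at least two, and every edge lies on an inner face. We will obtain (1) for $Q$ and then discard the added vertices.

### 4.1 The Linear System

A *corner* at a vertex $v$ is a pair $(e,e')$ of edges at $v$ such that $e'$ follows $e$ counterclockwise. Each corner belongs to one vertex and one face. A *signing* assigns $\sigma(\kappa)\in\{\pm1\}$ to each corner $\kappa$ so that the product is $-1$ at every vertex and at every face.

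**Claim 3.** *A signing exists and can be found in polynomial time. Any two signings differ by a sequence of moves, each negating the four corners that contain one edge.*

*Proof.* The corners are the edges of the vertex-face incidence graph of $Q$. This is a connected plane graph with an even number, $2m-2$, of nodes. So it has an edge set with all degrees odd, which can be chosen inside a spanning tree from the leaves upwards. Give these corners the sign $-1$.

Two such sets differ by a set with all degrees even, which is a sum modulo 2 of face boundaries of the incidence graph. Each of these boundaries consists of the four corners containing one edge of $Q$. ∎

Fix a signing $\sigma$, and take an unknown $z_e$ for every edge. For each inner face, list its edges $e_0,e_1,e_2,e_3$ clockwise and put $e_4=e_0$. Its corners are $\kappa_j=(e_j,e_{j+1})$. Define the *local values* of the face by
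$$y_j=\sigma(\kappa_0)\cdots\sigma(\kappa_{j-1})\,z_{e_j}\qquad(0\le j\le4).$$
In particular, $y_0=z_{e_0}$ and $y_4=-y_0$.

**Construction 2.** Fix an inner face $f_1$. A *parameter* consists of

- numbers $c_f,s_f>0$ with $c_f^2+s_f^2=1$, for each inner face $f$, and
- numbers $\alpha,\beta\in\mathbb C$ with $\alpha\times\beta>0$.

The *face equations* require, on every inner face $f$,
$$y_1=c_f\,y_0+s_f\,y_2,\qquad y_3=-s_f\,y_0+c_f\,y_2 .\tag{2}$$
The *full system* also requires $y_0=\alpha$ and $y_2=\beta$ on $f_1$.

The full system has $2m-4$ equations in $2m-4$ unknowns, and its coefficient matrix is real. The set of parameters is connected.

Since (2) is a rotation, every solution satisfies, on each inner face,
$$y_0^2+y_2^2=y_1^2+y_3^2,\qquad |y_0|^2+|y_2|^2=|y_1|^2+|y_3|^2 .\tag{3}$$
The inner faces generate the cycle space of $Q$. Hence there are functions $P$ and $h$ on the vertices such that, for each edge $e=ab$ with $a\in A$,
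$$P(b)-P(a)=z_e^2,\qquad h(b)-h(a)=|z_e|^2 .\tag{4}$$
We normalize both to vanish at a fixed vertex. Thus equality holds in (1) on every edge.

**Claim 4.** *For some parameter, the full system has a solution $z^*$ whose positions $P$ are, up to translation, the centers of a packing of $Q$ as in Lemma 2. This solution satisfies (1). On each inner face, its local values $y_0,\dots,y_4$ turn strictly counterclockwise, through a total angle of $\pi$.*

*Proof.* Let $z_e^*$ be a square root of the vector from the center of $a$ to the center of $b$. At a corner $(e,e')$ of angle $\theta$, the number $z^*_{e'}$ is $\pm1$ times a positive multiple of $\exp(i\theta/2)\,z_e^*$.

These signs form a signing, because the angles sum to $2\pi$ at each vertex and each inner face, and to $6\pi$ at the outer face. Negating one $z_e^*$ performs the move of Claim 3. So we may choose the square roots to make this signing equal to $\sigma$.

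On an inner face, $y_{j+1}$ is now a positive multiple of $y_j$ turned by half the angle of $\kappa_j$. This proves the last assertion. It follows that $y_0\times y_2>0$, and that
$$y_1=cy_0+sy_2,\qquad y_3=-s'y_0+c'y_2\qquad\text{with } c,s,c',s'>0 .$$

Both identities in (3) hold for $z^*$. The first says that the face closes up. In the second, each side is the sum of the four radii.

View $y$ as a real column vector. The matrix $yy^T$ is a real-linear function of the pair $(y^2,|y|^2)$, so
$$y_0y_0^T+y_2y_2^T=y_1y_1^T+y_3y_3^T .$$
In the basis $y_0,y_2$, this says that $\begin{pmatrix}c&s\\-s'&c'\end{pmatrix}$ is orthogonal. Its determinant is positive, so $c'=c$ and $s'=s$. Thus (2) holds.

Finally, up to an additive constant, $h(a)=-r_a$ and $h(b)=r_b$. So (1) holds because non-adjacent disks are disjoint. ∎

### 4.2 No Face Collapses

We now show that the system is non-degenerate for every parameter. The proof counts sign changes.

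A *pattern* is a function $\eta\colon E(Q)\to\{\pm1\}$. It *marks* the corner $\kappa=(e,e')$ if $\sigma(\kappa)\eta_e\eta_{e'}=-1$. If $\eta$ is the sign of a real vector, then $\kappa_j$ is marked exactly when the local values $y_j,y_{j+1}$ have opposite signs. A pattern is *tame* if it marks exactly one corner of each inner face.

**Claim 5.** *A tame pattern marks exactly one corner at each vertex. Every corner of an inner face is marked by some tame pattern.*

*Proof.* By the definition of a signing, every pattern marks an odd number of corners at each vertex and at each face. A tame pattern therefore has at most $(m-3)+3=m$ marks, and each of the $m$ vertices has at least one. This proves the first statement.

For the second, let $L\colon\mathbb C\to\mathbb R$ be real-linear and nonzero on every $z^*_e$, and put $\eta_e=\operatorname{sign}L(z^*_e)$. On each inner face, the local values of $z^*$ turn through a half-turn, so they pass the line $\ker L$ exactly once. Thus $\eta$ is tame. To mark a given corner $\kappa_j$, choose $\ker L$ strictly between $y_j$ and $y_{j+1}$. ∎

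**Lemma 4.** *For every parameter, a real solution $\xi$ of the face equations that vanishes on all edges of some inner face is identically zero.*

*Proof.* On an inner face, the local values of $\xi$ are the values of one linear functional at the vectors
$$(1,0),\quad(c_f,s_f),\quad(0,1),\quad(-s_f,c_f),\quad(-1,0).$$
These turn strictly counterclockwise through a half-turn. So there are two kinds of inner faces.

- On a *zero face*, all four edges vanish.
- On any other inner face, at most one edge vanishes. Whichever sign we give that edge, the signs of $\xi$ mark exactly one corner of the face. Indeed, either sign is obtained by perturbing the functional slightly.

Suppose that $\xi\ne0$ and that a zero face exists. We claim that some vertex $v$ of a zero face has an edge on which $\xi$ is nonzero. Suppose not, and call a vertex *dead* if all its edges vanish. Then every vertex of a zero face is dead. Every inner face at a dead vertex has two vanishing edges, so it is a zero face. Hence all neighbors of a dead vertex are dead, and $\xi=0$ by connectivity. This proves the claim.

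Let $\kappa$ be the corner of this zero face at $v$, and let $\eta$ be a tame pattern that marks $\kappa$. Define two patterns by
$$\eta^{\pm}_e=\begin{cases}\operatorname{sign}\xi_e&\text{if }\xi_e\neq0,\\ \pm\eta_e&\text{if }\xi_e=0.\end{cases}$$
On zero faces, both have the same marks as $\eta$. On the other inner faces, both have exactly one mark. So both are tame, and both mark $\kappa$.

The vertex $v$ has vanishing and non-vanishing edges, so it has a corner $\kappa'$ with exactly one vanishing edge. One of $\eta^+,\eta^-$ marks $\kappa'$. That pattern has two marks at $v$, contrary to Claim 5. ∎

**Lemma 5.** *For every parameter, the full system has a unique solution, which depends continuously on the parameter. Under the resulting map $P$, every inner face has positive signed area.*

*Proof.* A real vector in the kernel of the coefficient matrix vanishes on $f_1$, so it is zero by Lemma 4. Hence the matrix is invertible, which gives the first statement.

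Let $z$ be the solution, and suppose that $y_0\times y_2=0$ on some inner face $f$. Then a nonzero real-linear map $L\colon\mathbb C\to\mathbb R$ vanishes on all local values of $f$. The real solution $(L(z_e))_e$ of the face equations is then zero by Lemma 4. This gives $L(\alpha)=L(\beta)=0$, which is impossible since $\alpha\times\beta>0$.

Up to sign, the diagonals of $f$ are $y_1^2-y_0^2$ and $y_2^2-y_1^2$. Put $X=y_0^2-y_2^2$ and $Y=2y_0y_2$. By (2), these diagonals equal $s_f(-s_fX+c_fY)$ and $-c_f(c_fX+s_fY)$. Their cross product is
$$c_fs_f\,(X\times Y)=2c_fs_f\,\big(|y_0|^2+|y_2|^2\big)\,(y_0\times y_2)\neq0 .$$
So the signed area of $f$ never vanishes. It is positive for the packing of Claim 4, when $f$ is traversed counterclockwise. Since the set of parameters is connected, it is always positive. ∎

### 4.3 The Drawing and Its Potential

From now on we identify a vertex with its position. We use the following case of the triangle inequality twice. If the segments $ab$ and $a'b'$ share a point $x$, then
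$$|ab|+|a'b'|=(|ax|+|xb'|)+(|a'x|+|xb|)\ \ge\ |ab'|+|a'b|,\tag{5}$$
and equality forces $x$ to lie on both segments $ab'$ and $a'b$.

**Lemma 6.** *For every parameter, $P$ is a plane straight-line drawing of $Q$, with the same faces.*

*Proof.* Let $a,b,a',b'$ be the boundary of a face, inner or outer. By (4), we have $|ab|+|a'b'|=|ab'|+|a'b|$. Its signed area is positive: for an inner face this is Lemma 5, and the area enclosed by the outer cycle is the sum of the inner areas. In particular, $a\neq a'$ and $b\ne b'$.

We first show that this quadrilateral is simple. Otherwise two opposite sides share a point $x$. By (5), $x$ lies on all four sides. After renaming, $x\neq a$ and $x\ne b$. Then $b'$ is on the line $ax$ and $a'$ is on the line $bx$, and both of these are the line $ab$. So the area is zero, a contradiction.

The inner faces of $Q$ form a closed topological disk. Extend $P$ to a continuous map $\Phi$ on this disk that sends each edge to its segment, and each face to its quadrilateral, homeomorphically and preserving orientation.

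Consider a point that lies on none of the segments. Winding numbers add, so the number of quadrilaterals containing it equals the winding number of the outer quadrilateral around it. Hence it has exactly one preimage if it is inside the outer quadrilateral, and none otherwise.

The map $\Phi$ is open on the interior of the disk. Indeed, the two quadrilaterals at an inner edge lie on opposite sides of it, and those at an inner vertex follow one another all the way around it. So interior points are mapped strictly inside the outer quadrilateral. If two interior points had the same image, a nonempty open set would be covered twice, which we have excluded. The boundary is mapped injectively onto the boundary of the outer quadrilateral. Thus $\Phi$ is injective. ∎

**Lemma 7.** *For every parameter, condition (1) holds for $Q$.*

*Proof.* The set of parameters for which (1) holds is open, and it is nonempty by Claim 4. By connectedness, it suffices to show that it is closed.

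At a limit point, $h(b)-h(a)\le|ab|$ holds for all $a\in A$ and $b\in B$. Suppose that equality holds for a non-adjacent pair $a,b$. Vertices of opposite sides on a common face are adjacent, so $a$ and $b$ share no face. By Lemma 6, the open segment $ab$ must therefore meet the drawing.

Let $a'b'$ be any edge, with $a'\in A$, that meets the open segment, say at $x$. Then
$$|ab'|+|a'b|\ \ge\ h(b')-h(a)+h(b)-h(a')\ =\ |ab|+|a'b'| .$$
So equality holds in (5), and $x$ lies on the segments $ab'$ and $a'b$. Since $x\ne a$ and $x\neq b$, the edge $a'b'$ lies on the line $ab$, and the vectors $b'-a'$ and $b-a$ point the same way.

If the open segment contained a vertex, this would apply to all edges at that vertex. Two of them would overlap, contrary to Lemma 6. So it contains no vertex, and the edge $a'b'$ contains the whole segment $ab$. In a plane drawing this forces $a=a'$ and $b=b'$, a contradiction. ∎

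**Proof of the main theorem (Theorem 3).** Build $Q$ by Construction 1 and a signing by Claim 3. Solve the full system with
$$c_f=3/5,\qquad s_f=4/5,\qquad\alpha=1,\qquad\beta=i .$$
After multiplying the face equations by 5, the coefficient matrix is integral and each row has norm at most $\sqrt{50}$. Let $\Delta\neq0$ be its determinant. By Cramer's rule and Hadamard's inequality, the numbers $\Delta z_e$ are Gaussian integers of absolute value $2^{O(m)}$.

Replacing $z$ by $\Delta z$ multiplies $P$ and $h$ by $\Delta^2$. By (4), both are now integral and bounded by $2^{O(m)}$, and every edge has integer length. Keep only the vertices of $H$, and translate them into an $N\times N$ grid with $N=2^{O(n)}$. All of this takes polynomial time; the packing was used only in the analysis.

Item 1 follows from Lemma 6. Since $H$ is induced in $Q$, Lemma 7 gives (1) for $H$. Every bipartite perfect matching $M$ has weight
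$$\sum_{b}h(b)-\sum_{a}h(a)+\sum_{ab\in M}\big(|ab|-h(b)+h(a)\big),$$
where the first two sums run over the two sides of $H$. Each term of the last sum is nonnegative, and is zero exactly for the edges of $H$. This proves item 2.

For a non-edge, this term is $\sqrt D-k>0$, where $D\le2N^2$ and $k$ are integers. If $k<0$, it is at least 1. Otherwise it equals
$$\frac{D-k^2}{\sqrt D+k}\ \ge\ \frac1{2\sqrt D}\ >\ \frac1{3N}.$$
This proves item 3.

It remains to obtain general position. Write
$$c_f=\frac{1-t_f^2}{1+t_f^2},\qquad s_f=\frac{2t_f}{1+t_f^2},\qquad 0<t_f<1,$$
and multiply the equations of $f$ by $1+t_f^2$. Let $\Delta(t)$ be the determinant. The coordinates of $\Delta(t)^2P(v)$ are polynomials of degree $O(m)$ in the $t_f$ and in the real and imaginary parts of $\alpha,\beta$.

Multiply the collinearity determinants of all triples of these points. The product has degree at most some $D_0=O(m^4)$. It is not the zero polynomial, because the packing of Claim 4 is in general position.

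Put $K=2D_0+1$, and choose independently and uniformly

- each $t_f$ from $\{1/K,\dots,(K-1)/K\}$,
- $\operatorname{Re}\alpha$ and $\operatorname{Im}\beta$ from $\{K+1,\dots,2K\}$, and
- $\operatorname{Im}\alpha$ and $\operatorname{Re}\beta$ from $\{1,\dots,K\}$.

Every such choice has $\alpha\times\beta>0$, so it is a parameter. By the Schwartz–Zippel lemma, the product is nonzero with probability at least $1/2$, and this can be checked in polynomial time. After clearing denominators, the system has integer entries of size $O(K^2)$. The argument above now gives $N=K^{O(m)}=2^{O(n\log n)}$. ∎

**Proof of Corollary 4.** Lemma 1 gives (1)⇒(3), Theorem 3 gives (3)⇒(2), and (2)⇒(1) is immediate. The same two results show that the two extremal numbers are equal.

By Kasteleyn's theorem [Kas67], the number of perfect matchings of a planar bipartite graph is the absolute value of the determinant of a signed biadjacency matrix. There are at most $4n$ edges, so Hadamard's inequality and the AM–GM inequality bound this by $\prod_{a\in A}\sqrt{\deg a}\le2^n$.

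For even $k$, the $k\times k$ grid graph has $\exp((G/\pi+o(1))k^2)$ perfect matchings, where $G$ is Catalan's constant [Kas61]. Since $e^{2G/\pi}>1.79$, padding such a grid with disjoint edges gives the lower bound. ∎

## 5 Conclusion

We characterized the ties of Euclidean matching in the plane for real points in general position. In the bipartite problem, all of them occur with $O(n\log n)$-bit integer coordinates. In the non-bipartite problem, some occur on no integer grid.

We do not know whether the grid in Theorem 3 can be made polynomial, or exactly which non-bipartite families occur on integer points.

In three dimensions the answer must look different. The points $(s^2,2s,0)$ and $(1-t^2,0,2t)$, for $s,t\in\{1,\dots,n\}$, lie on a classical pair of focal parabolas, and no three of them are collinear. The distance between a point of the first kind and a point of the second is $s^2+t^2+1$, so all $n!$ bipartite matchings are optimal. Which graphs arise there remains open.
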